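# HOW MANY CONVEX SUPPORTS A LOCAL MEMORY NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local associative memory answers only inside regions assigned to its stored items. The escape and retrieval field uses one ball per item. For random items of equal norm, these balls stay disjoint only if cues keep at least about half of an item's squared norm. We ask how far this tolerance can be raised with several arbitrary convex supports per item, those of different items being disjoint. Store $K$ independent uniform unit vectors in $\mathbb R^d$, with $2\le K\le e^{\sqrt d}$. Require retrieval after every coordinate mask that removes at most a fixed fraction $t<1$ of the squared norm, followed by any perturbation up to a small fixed positive length. With high probability there are three ranges. For $t<3/4$, one support per item suffices. For $t>3/4+1/(2\pi)$, the number needed is $e^{\Theta(d)}$. Between these thresholds it is $e^{\Theta(\sqrt d)}$ when supports of different items must be $d^{-1/2}$ apart, and it lies between $e^{\Omega(d^{1/3})}$ and $e^{O(\sqrt d)}$ when no gap is required. The middle range rests on a random-tournament construction and an intersection theorem for unions of convex sets in Gaussian space.

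## 1 INTRODUCTION

A memory that can decline a cue needs a description of the cues it accepts. The escape and retrieval field (ERF; Anonymous, 2027) uses one ball around each memory and proves retention when the balls are disjoint. For equal norms, the largest tolerance with this guarantee is $\sin^2(\alpha_{\min}/2)$, where $\alpha_{\min}$ is the smallest angle in the store (Theorem 7 there). For random directions this is at most $1/2+o(1)$.

The motivating corruption is much more structured than a ball: it replaces some coordinates by those of a reference point. The tightness example for the ERF uses a projection that need not be a coordinate mask. This leaves room to adapt the shape of a support to masking, or to give each memory several supports.

We determine the range over which each change helps. One convex support works until the convex hulls of two memories' cues meet. One might expect exponentially many supports to be necessary from then on. That happens only later, when a cue of one memory enters the hull of another. Between these events the number of supports is a stretched exponential.

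Our contributions are:

- **Two exact thresholds.** For random unit memories, worst-case coordinate masks and small constant adversarial noise, the transitions occur at $3/4$ and $3/4+1/(2\pi)\approx0.909$.
- **A subexponential construction.** Between the thresholds, $K^{O(1)}e^{O(\sqrt d)}$ supports per memory suffice, with a gap of order $d^{-1/4}$ between memories.
- **Lower bounds for arbitrary convex shapes.** In the same range, $e^{\Omega(\sqrt d)}$ supports are necessary if the gap is at least $d^{-1/2}$. With no gap assumption, $e^{\Omega(d^{1/3})}$ are necessary. The latter bound also applies to nearest-prototype readouts in any fitted linear metric.

## 2 SYSTEMS OF CONVEX SUPPORTS

We first define the decision problem, then state the three ranges and explain where their endpoints come from.

### 2.1 Cues, supports and decisions

Place the reference point at the origin, and let the memories $u_1,\dots,u_K$ be unit vectors. Write $P_S$ for the projection onto a set $S$ of coordinates and $B(x,R)$ for a closed ball. For a tolerance $t$, put $q=1-t$. The cues of memory $i$ at noise level $\varepsilon$ form the set

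$$Q_i=\{P_Su_i+e:\ \|P_Su_i\|^2\ge q,\ \|e\|\le\varepsilon\}.\tag{1}$$

A *support system of size $N$* covers each $Q_i$ by at most $N$ convex sets, called its supports. Supports of one memory may overlap, but supports of different memories must be disjoint. The static rule returns the owner of a support containing the cue and rejects if there is none. The supports may depend on the whole store.

The system has *gap* $\eta$ if supports of different memories are at distance at least $\eta$. Let $N_\eta$ be the least size of such a system. Thus $N_0$ asks only for disjointness.

Noise is essential to the question. For $\varepsilon=0$ and generic memories, the exact value of the first nonzero coordinate identifies the source, so $N_0\le d$.

### 2.2 Three ranges of tolerance

Set $t_1=\frac34$ and $t_2=\frac34+\frac1{2\pi}$.

**Theorem 1 (the number of supports).** *Fix $t\in(0,1)\setminus\{t_1,t_2\}$. There is $\varepsilon_0(t)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, there are $c,C>0$ with the following property. Let $d\ge C$ and $2\le K\le e^{cd}$, and let the memories be independent and uniform on $S^{d-1}$. With probability at least $1-e^{-cd}$:*

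*(i) If $t<t_1$, then $N_\eta=1$ for all $0\le\eta\le c$.*

*(ii) If $t_1<t<t_2$, then*

$$c\,d^{1/3}\le\ln N_0\le C(\sqrt d+\ln K),$$

$$c\sqrt d\le\ln N_\eta\le C(\sqrt d+\ln K)\qquad\text{for }d^{-1/2}\le\eta\le c\,d^{-1/4}.$$

*(iii) If $t>t_2$, then $cd\le\ln N_0\le d\ln2$.*

The proof is in Appendix C. The gap $d^{-1/2}$ is the size of one typical coordinate of a memory.

Every support can be intersected with $B(u_i,\sqrt t+\varepsilon)$, which contains $Q_i$. The constructions therefore need not accept anything outside the ERF balls of the same tolerance, enlarged by the noise.

**Corollary 2 (prototypes and fitted linear metrics).** *In the setting of Theorem 1, give each memory at most $N$ affine scores and return the owner of the largest, breaking ties in a fixed order. If this rule is correct on every $Q_i$, then $N\ge e^{cd^{1/3}}$ in case (ii) and $N\ge e^{cd}$ in case (iii).*

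Indeed, the sets on which the individual scores win are convex and disjoint. Such rules include nearest-prototype retrieval after any linear map, by Euclidean distance or cosine. The map and the prototypes may be chosen freely.

### 2.3 Where the thresholds come from

For real $a,b$, let $a\wedge b$ be the one of smaller absolute value if $ab>0$, and zero otherwise. Apply this coordinatewise to vectors. The point $u\wedge v$ is both the mean of a randomly masked $u$ and the mean of a randomly masked $v$.

For independent standard normals $G,H$ we have $\mathbb E|GH|=2/\pi$ and $\mathbb E\min(G^2,H^2)=1-2/\pi$. By symmetry,

$$\begin{aligned}\mathbb E[G(G\wedge H)]&=\tfrac14\mathbb E\big[\min(G^2,H^2)+|GH|\big]=1-t_1,\\ \mathbb E\big[H^2\mathbf 1\{0<H/G<1\}\big]&=\tfrac14\mathbb E\min(G^2,H^2)=1-t_2.\end{aligned}\tag{2}$$

The first line is the squared norm kept by the two random masks with a common mean. The second is the squared norm of the largest masked copy of $v$ that is itself an average of masked copies of $u$.

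## 3 SEPARATING SETS WHOSE HULLS MEET

The middle range follows from two geometric statements that do not involve a store.

### 3.1 A random tournament

**Proposition 3 (two opposed norms can be separated).** *Fix $\kappa\in(0,1/8]$ and let $d$ be large. Let $\varphi_+,\varphi_-:\mathbb R^d\to\mathbb R^d$ be affine and $\Lambda$-Lipschitz. The sets*

$$\{\|\varphi_+\|\ge1+7\kappa,\ \|\varphi_-\|\le1\}\quad\text{and}\quad\{\|\varphi_-\|\ge1+7\kappa,\ \|\varphi_+\|\le1\}$$

*can each be covered by at most $\exp(\sqrt d/(2\kappa^2))$ convex sets so that the two unions are at distance at least $d^{-1/4}/(2\Lambda)$.*

Each support names a random linear test suggesting that its own norm is large. A vector of small norm can pass about $\sqrt d$ of these tests. A random tournament decides which test prevails when two opposing tests are passed. A vector of large norm passes so many tests that one of them beats all the false alarms. Appendix A gives the proof.

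### 3.2 An intersection theorem

**Theorem 4 (two views of one Gaussian vector).** *For every $\beta\in(0,1]$ there is $c>0$ such that the following holds for $n\ge1/c$. Let $W$ be standard Gaussian in $\mathbb R^n$. Let $\mathcal P_+,\mathcal P_-$ be finite partitions of $\mathbb R^n$ into convex polyhedra, and let $X_\pm$ be the conditional mean of $W$ given its cell in $\mathcal P_\pm$. Suppose that $U_+$ and $U_-$ are disjoint, that each is a union of at most $N$ convex sets, and that*

$$\Pr\big(B(X_\pm,\beta\sqrt n)\subset U_\pm\big)\ge0.9\quad\text{for both signs}.$$

*Then $\ln N\ge cn^{1/3}$. If also $\operatorname{dist}(U_+,U_-)\ge\beta$, then $\ln N\ge c\sqrt n$.*

The proof in Appendix B reveals information about $W$ in rounds. Each support carries a weight that bounds its chance of containing a later estimate of $W$. A round draws supports according to these weights. The resulting law is symmetric between a drawn support and a support being tested, so disjointness forces the total weight to fall.

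After $O(\ln N)$ rounds, one side can no longer cover its estimates. If $N$ is small, however, too little has been revealed to move either estimate by $\beta\sqrt n$.

## 4 DISCUSSION

**What a change of shape gains.** For coordinate masks with small noise, convex supports raise the tolerance of a random store from $1/2$ to $3/4$. In that range a support contains its memory, so the update $x\mapsto(x+u_i)/2$ keeps it invariant and converges to $u_i$. No polynomial number of convex supports reaches a fixed tolerance above $3/4$.

**What the bounds assume.** The constructions above $3/4$ concern the static rule. The lower bounds count convex pieces in the space where masking occurs. They do not rule out nonlinear encoders or readouts with curved decision boundaries.

**What remains open.** Without a gap, the exponents $1/3$ and $1/2$ in Theorem 1(ii) do not match. We also do not determine the behaviour at the two thresholds, or whether the term $\ln K$ is necessary.

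## A PROOF OF THE TOURNAMENT BOUND

**Proof of Proposition 3.** Put

$$\theta=d^{1/4}/\kappa,\qquad s=\lceil\sqrt d\rceil,\qquad M=\big\lfloor e^{(1-2\kappa)\theta^2/2}\big\rfloor.$$

Draw independent standard Gaussian vectors $h_1,\dots,h_M$ and an independent uniform sign matrix $R\in\{+,-\}^{M\times M}$. We show that three properties hold with probability tending to one. We use $\Pr(\|h_1\|>\sqrt d+x)\le e^{-x^2/2}$.

*(a) Bounded tests.* Every $h_a$ has norm at most $2\sqrt d$. This fails with probability at most $Me^{-d/2}$.

*(b) Few false alarms.* For every $z$ with $\|z\|\le1$, fewer than $s$ indices satisfy $\langle h_a,z\rangle>\theta$.

Otherwise some $s$ of the vectors have a sum of norm greater than $s\theta$. Since $\sqrt d\le\kappa\sqrt s\,\theta$, this has probability at most

$$M^se^{-(1-\kappa)^2s\theta^2/2}\le e^{-\kappa^2s\theta^2/2}\le e^{-d/2}.$$

*(c) A winning test.* For every unit $z$ and every set of fewer than $s$ columns, some row $a$ is $+$ on those columns and satisfies $\langle h_a,z\rangle\ge(1-3\kappa)\theta$. The same holds with rows and columns exchanged and $-$ in place of $+$.

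Fix $z$ and the columns, and ask for the stronger threshold $(1-2\kappa)\theta$. The rows succeed independently, and the expected number of successes is at least

$$\exp\big(\kappa(1-2\kappa)\theta^2-s\ln2-O(\ln d)\big)\ge e^{\sqrt d}.$$

The failure probability is thus at most $\exp(-e^{\sqrt d})$. Take a union bound over at most $(M+1)^s$ column sets and a $(1/d)$-net of the sphere with at most $(3d)^d$ points. By (a), passing from the net to the sphere loses at most $2/\sqrt d\le\kappa\theta$.

*The supports.* Fix an outcome satisfying (a)–(c), and define

$$\begin{aligned}C_a^+&=\{x:\langle h_a,\varphi_+(x)\rangle\ge(1+\kappa)\theta,\ \ \langle h_b,\varphi_-(x)\rangle\le\theta\text{ whenever }R_{ab}=-\},\\ C_b^-&=\{x:\langle h_b,\varphi_-(x)\rangle\ge(1+\kappa)\theta,\ \ \langle h_a,\varphi_+(x)\rangle\le\theta\text{ whenever }R_{ab}=+\}.\end{aligned}$$

Let $x$ belong to the first set of the proposition. By (b), fewer than $s$ columns $b$ have $\langle h_b,\varphi_-(x)\rangle>\theta$. Apply (c) to these columns and the direction of $\varphi_+(x)$. Since $(1+7\kappa)(1-3\kappa)\ge1+\kappa$, the resulting row satisfies $x\in C_a^+$. The second set is covered symmetrically.

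If $R_{ab}=+$, the function $\langle h_a,\varphi_+\rangle$ separates $C_a^+$ from $C_b^-$ by $\kappa\theta$. If $R_{ab}=-$, the function $\langle h_b,\varphi_-\rangle$ does. Both are $2\Lambda\sqrt d$-Lipschitz, which gives the stated distance. □

## B PROOF OF THE INTERSECTION THEOREM

Appendix B.1 collects facts about log-concave laws. Appendix B.2 defines the rounds, Appendix B.3 shows that each round lowers the total weight, and Appendix B.4 concludes.

### B.1 Log-concave laws

Let $\mathcal L$ be the class of probability laws that have, on some affine subspace, a density equal to $e^{-\|w\|^2/2}$ times a log-concave function. The class is preserved by reweighting with a log-concave likelihood and by conditioning on the value of an affine map.

We use the following published results, in which $C_0$ is a universal constant.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
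- **(F2)** If $Z$ is an affine function of a log-concave vector and $\mathbb E|Z|\le a$ with $a>0$, then $\mathbb Ee^{|Z|/(C_0a)}\le2$ (Borell, 1974).
- **(F3)** A log-concave density $p$ on $\mathbb R^m$ satisfies $\ln\sup p-\int p\ln p\le m$ (Bobkov & Madiman, 2011, Proposition I.2).
- **(F4)** Such a density satisfies $\sup p\le C_0^m(\det\operatorname{Cov}p)^{-1/2}$. This is the slicing theorem (Klartag & Lehec, 2025, Eqs. (3) and (6)), combined with (F3).

For $W$ with law in $\mathcal L$, (F1) shows that $\ln\mathbb Ee^{\langle\theta,W-\mathbb EW\rangle}-\|\theta\|^2/2$ is concave in $\theta$. Its value and gradient vanish at zero, so

$$\mathbb Ee^{\langle\theta,W-\mathbb EW\rangle}\le e^{\|\theta\|^2/2}.\tag{3}$$

**Lemma 5 (an observation moves the mean little).** *Let $W$ have law in $\mathcal L$, let $Y$ be jointly distributed with $W$, and put $b(Y)=\mathbb E[W\mid Y]-\mathbb EW$. If $Y$ takes at most $M$ values, then $\mathbb E\|b(Y)\|^2\le2\ln M$. If $Y$ is an affine function of $W$ with values in $\mathbb R^m$, then $\mathbb E\|b(Y)\|^2\le2m$.*

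*Proof.* In the first case, apply Eq. (3) with $\theta=b(y)$, and Jensen's inequality on $\{Y=y\}$. This gives $\Pr(Y=y)e^{\|b(y)\|^2}\le e^{\|b(y)\|^2/2}$. Hence $\mathbb E\|b(Y)\|^2$ is at most twice the entropy of $Y$.

In the second case, reduce $m$ if necessary so that $Y$ has a density $p$. By (F1),

$$\Psi(\theta,y)=\ln p(y)+\ln\mathbb E\big[e^{\langle\theta,W-\mathbb EW\rangle}\mid Y=y\big]-\|\theta\|^2/2$$

is jointly concave, because the quadratic terms combine into $-\|w-\theta\|^2/2$. Jensen's inequality gives $\Psi(b(y),y)\ge\ln p(y)+\|b(y)\|^2/2$. Since $\mathbb Eb(Y)=0$,

$$\ln\sup p\ge\Psi(0,\mathbb EY)\ge\mathbb E\Psi(b(Y),Y)\ge\int p\ln p+\tfrac12\mathbb E\|b(Y)\|^2.$$

Now apply (F3). □

Fix $r=\lceil20/\beta^2\rceil$. For a convex set $D$, write $D^*=\{rx-(r-1)y:x,y\in D\}$.

**Lemma 6 (averages in a convex set).** *Let $\overline W$ be the average of $r$ independent draws from $\tau\in\mathcal L$. If $D$ is a convex Borel set and $g$ is affine and nonnegative on $D$, then*

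$$\Pr(\overline W\in D)\le\int_{D^*}e^g\,d\tau.$$

*Proof.* Suppose $p=\Pr(\overline W\in D)>0$, and let $\mathbb E_D$ denote expectation given this event. Write $V=W^2+\dots+W^r$ for the sum of all draws but the first. Put

$$\psi(z)=\int_{rD-z}e^g\,d\tau,\qquad\psi_0(z)=\tau(rD-z).$$

The function $\psi$ is log-concave by (F1). The point $x=\mathbb E_D\overline W$ lies in $D$, and exchangeability gives $\mathbb E_DW^1=x$ and $\mathbb E_DV=(r-1)x$.

Conditioning reweights the law of $V$ by $\psi_0/p$. Thus $\mathbb E_D[1/\psi_0(V)]\le1/p$, and so $\mathbb E_D\ln\psi_0(V)\ge\ln p$. Two more uses of Jensen's inequality give

$$\ln\psi((r-1)x)\ge\mathbb E_D\ln\psi(V)\ge\mathbb E_D\ln\psi_0(V)+\mathbb E_Dg(W^1)\ge\ln p.$$

Finally, $rD-(r-1)x\subset D^*$. □

### B.2 Weights and rounds

Index the nonempty convex pieces of $U_+$ and $U_-$ by $a$, and let $\chi_a=\pm1$ record the side. For pieces of opposite signs, choose nonconstant affine functions $\ell_{ab}=-\ell_{ba}$ with $\ell_{ab}\ge0$ on piece $a$. Let $D_a$ be the intersection of these halfspaces over $b$.

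In the *gap case*, $\operatorname{dist}(U_+,U_-)\ge\beta$, choose $\ell_{ab}$ with unit gradient and $\ell_{ab}\ge\beta/2$ on piece $a$. Define $D_a$ by these stronger inequalities.

The process maintains the conditional law $\rho$ of $W$, the convex sets $D_a$, affine functions $g_a\ge0$ on $D_a$, and a real number $\omega$ that balances the two sides. Initially $g_a=0$ and $\omega=0$. Set

$$f_a=e^{g_a+\chi_a\omega},\qquad F=\sum_af_a,\qquad\Phi=\int F\,d\rho.$$

Let $m\ge1$ be an integer and $\alpha>0$ a constant, both chosen below. Put $s=8m-1$. A round has three steps.

1. Given $W$, draw and reveal $a_1,\dots,a_s$ independently, with probabilities $f_a(W)/F(W)$.
2. Reveal $\ell_{a_ja_l}(W)$ for all drawn pairs of opposite signs.
3. Subtract $\alpha\operatorname{sign}(\sum_{j=1}^s\chi_{a_j})$ from $\omega$, and update each piece by one of the moves below.

Since $\ln F$ is convex, each likelihood $f_a/F$ is log-concave. All conditional laws therefore remain in $\mathcal L$. This is also true if we condition in addition on a cell of $\mathcal P_+$ or $\mathcal P_-$.

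*The symmetric law.* For a tuple $\mathbf a=(a_0,\dots,a_s)$, define a number $M_{\mathbf a}>0$ and a probability law $\mu_{\mathbf a}\in\mathcal L$ by

$$M_{\mathbf a}\,d\mu_{\mathbf a}=F^{-s}\prod_{j=0}^sf_{a_j}\,d\rho.\tag{4}$$

Both are invariant under permutations of the tuple, and $\sum_{\mathbf a}M_{\mathbf a}=\Phi$.

Fix the tuple and write $\mu=\mu_{\mathbf a}$. For positions $i,j$ of opposite signs, let

$$Z_{ij}=\ell_{a_ia_j}/\|\ell_{a_ia_j}\|_{L^2(\mu)}=-Z_{ji}.$$

The denominator is positive for almost every history, since $W$ almost surely avoids all the separating hyperplanes and $\mu$ is equivalent to $\rho$. Let $\mathcal R_i$ be generated by the variables $Z_{jl}$ with $j,l\ne i$, and put $\widehat Z_{ij}=\mathbb E_\mu[Z_{ij}\mid\mathcal R_i]$.

*Constants.* By (F2), a universal $C_1$ bounds both $\mathbb E_\mu Z_{ij}^4$ and $\mathbb E_\mu[Z_{ij}^2e^{|Z_{ij}|/(2C_0)}]$. Put $\zeta=1/(8e^2C_0r)$. Fix $\delta\in(0,1)$, depending only on $\beta$, so that

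$$\lambda:=\frac\delta{2C_1}\le\frac1{2C_0},\qquad(3\delta)^{2/3}C_1^{1/3}\le\frac34,\qquad\frac\zeta{4C_0\delta}\ge\ln4.\tag{5}$$

*The moves.* Regard $a_i$ as the piece being updated and the other positions as the draws. Step 2 has then revealed exactly $\mathcal R_i$. A move adds an affine function $\Delta$ to $g_{a_i}$. The move $\Delta=0$ is always allowed.

In the gap case, we also allow $\Delta=\frac\beta2(\ell_{a_ia_j}-\frac\beta2)$ for any position $j$ of the opposite sign. Without a gap, we allow the following two kinds instead.

- **Tilt.** Choose an opposite position $j$ and take $\Delta=\lambda\mathbf 1\{\widehat Z_{ij}<0\}Z_{ij}$. The indicator is known after step 2.
- **Trim.** Choose a set $J$ of $m$ opposite positions and put $A=\frac1m\sum_{j\in J}Z_{ij}$. Remove the slice $E=D_{a_i}\cap\{A<\zeta\}$ from $D_{a_i}$, and take $\Delta=(A-\zeta)/(4C_0\delta)$. This is allowed only if $\mu(E^*)\le e^{-m}$.

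Every move preserves $g_a\ge0$ on $D_a$. Among the finitely many allowed moves, use one that minimises $\mathbb E_\mu e^\Delta$. Call the minimum $\phi_i(\mathbf a)$, so that $\phi_i(\mathbf a)\le1$.

### B.3 Progress in one round

**Lemma 7 (many positions lose weight).** *Take $m=1$ in the gap case and any $m\ge\delta^{-2}$ otherwise. There is $c_1\in(0,1)$, depending only on $\beta$, with the following property. If both signs occur at least $2m$ times in $\mathbf a$, then $\phi_i(\mathbf a)\le1-c_1$ for at least $m$ positions.*

*Proof.* All expectations are under $\mu$.

*With a gap.* Among two opposite positions, one, say $i$, has $\mathbb E\ell_{a_ia_j}\le0$. Equation (3) gives $\phi_i\le e^{-\beta^2/8}$.

*Without a gap: tilting.* Write $x_-=\max(-x,0)$. Suppose $\mathbb E(\widehat Z_{ij})_-\ge\delta$ for some $j$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives

$$\phi_i\le1-\lambda\delta+C_1\lambda^2=1-\delta^2/(4C_1).$$

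We are done if this occurs for at least $m$ positions. Otherwise there are sets $I,J$ of $m$ positions each, of opposite signs, at which it does not occur. We show that every $i\in I$ can be trimmed using $J$.

For $i\in I$ and $j\in J$, antisymmetry gives $\mathbb EZ_{ji}=-\mathbb E\widehat Z_{ij}\le\delta$. Therefore

$$\mathbb E|\widehat Z_{ji}|=\mathbb EZ_{ji}+2\mathbb E(\widehat Z_{ji})_-\le3\delta.\tag{6}$$

Fix $i\in I$ and list the variables $Z_{ij}$, $j\in J$, as $Y=(Y_1,\dots,Y_m)$. Put $H_l=\mathbb E[Y_l\mid Y_1,\dots,Y_{l-1}]$. If $Y_l=Z_{ij}$, all the other entries of $Y$ are $\mathcal R_j$-measurable. Thus Eq. (6) implies $\mathbb E|H_l|\le3\delta$.

*Trimming is allowed.* By Hölder's inequality and Eq. (5),

$$\mathbb EH_l^2\le(\mathbb E|H_l|)^{2/3}(\mathbb EH_l^4)^{1/3}\le3/4.$$

Hence $\mathbb E(Y_l-H_l)^2\ge1/4$. The determinant of $\operatorname{Cov}Y$ is the product of the mean squared errors of the successive best affine predictions. Each is at least $\mathbb E(Y_l-H_l)^2$, so the determinant is at least $4^{-m}$. By (F4), $Y$ has density at most $(2C_0)^m$.

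On the slice $E$, the entries of $Y$ are nonnegative and sum to less than $\zeta m$. Since $Y$ is affine, $\|Y\|_1\le2r\zeta m$ on $E^*$. Consequently

$$\mu(E^*)\le(2C_0)^m\frac{(4r\zeta m)^m}{m!}\le(8eC_0r\zeta)^m=e^{-m}.$$

*Trimming lowers the weight.* The variables $Y_l-H_l$ are orthogonal, with second moments at most one. Thus $\mathbb E|A|\le3\delta+m^{-1/2}\le4\delta$. By (F2) and Eq. (5), $\phi_i\le2e^{-\zeta/(4C_0\delta)}\le1/2$. □

Set $\alpha=c_1/16$.

**Lemma 8 (the total weight contracts).** *Given the past, the value $\Phi'$ after one round satisfies $\mathbb E\Phi'\le e^{-\alpha/4}\Phi$.*

*Proof.* Let $\sigma_i=1$ if position $i$ has the majority sign of the other positions, and $\sigma_i=-1$ otherwise. By Eq. (4) and its symmetry,

$$\mathbb E\Phi'=\sum_{\mathbf a}M_{\mathbf a}\,\phi_0e^{-\alpha\sigma_0}=\sum_{\mathbf a}M_{\mathbf a}\,\frac1{8m}\sum_{i=0}^s\phi_ie^{-\alpha\sigma_i}.$$

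If one sign occurs fewer than $2m$ times, the inner average is at most $\frac34e^{-\alpha}+\frac14e^\alpha\le e^{-\alpha/4}$. Otherwise Lemma 7 bounds it by $e^\alpha(1-c_1/8)\le e^{-\alpha}$. □

### B.4 Proof of Theorem 4

Put $L=\ln(20N)$ and run $T=\lceil4L/\alpha\rceil$ rounds. Initially $\Phi\le2N$, so Lemma 8 gives $\mathbb E\Phi_T\le0.1$. Throughout, $|\omega|\le5L$.

*The removed slices.* Whenever a slice $E$ is removed from $D_a$, record the charge $\mathbf 1_{E^*}(W)e^{g_a(W)}$, using $g_a$ before the move. Let $\Gamma$ be the total charge. By Eq. (4) and the condition for trimming, the expected charge of a round, given the past, is at most $e^{5L-m}\Phi$. Hence

$$\mathbb E\Gamma\le2NTe^{5L-m}.$$

Without a gap, take $m=\lceil C_2L\rceil$, with $C_2=C_2(\beta)$ large enough that $m\ge\delta^{-2}$ and $\mathbb E\Gamma\le0.1$. In the gap case, $m=1$ and $\Gamma=0$.

*The two estimates cannot both be covered.* Let $\mathcal F$ be the final history. For each sign $\chi$, let $\overline W_\chi$ be the average of $r$ independent draws from the law of $W$ given $\mathcal F$ and its cell in $\mathcal P_\chi$.

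The set $U_\chi$ is covered by the final sets $D_a$ of sign $\chi$ and the slices removed from them. Apply Lemma 6 to each of these sets, and average over the cell:

$$\Pr(\overline W_\chi\in U_\chi\mid\mathcal F)\le\sum_{a:\chi_a=\chi}\mathbb E[e^{g_a(W)}\mid\mathcal F]+\mathbb E[\Gamma\mid\mathcal F].$$

For a sign with $\chi\omega\ge0$, the sum is at most $\Phi_T$. Bound the probability for the other sign by one. Taking expectations gives

$$\Pr(\overline W_+\in U_+)+\Pr(\overline W_-\in U_-)\le1.2.\tag{7}$$

*The estimates stay close to their starting points.* Condition on the cell of $\mathcal P_\chi$ from the start. The successive conditional means of $W$ form a martingale beginning at $X_\chi$. By Lemma 5, steps 1 and 2 contribute expected squared increments of at most $2sL$ and $2s^2$. The final averaging contributes at most $n/r$. These increments are orthogonal, so

$$\mathbb E\|\overline W_\chi-X_\chi\|^2\le\frac{\beta^2n}{20}+2T(sL+s^2).$$

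Suppose the last term were at most $\beta^2n/20$. Markov's inequality would place $\overline W_\chi$ in $B(X_\chi,\beta\sqrt n)$ with probability at least $0.9$. Both probabilities in Eq. (7) would then be at least $0.8$, a contradiction.

Thus $2T(sL+s^2)>\beta^2n/20$, where $T=O_\beta(L)$. In the gap case $s=7$, so $L^2=\Omega_\beta(n)$. Otherwise $s=O_\beta(L)$, so $L^3=\Omega_\beta(n)$. □

## C PROOF OF THE THREE RANGES

Constants in this appendix depend only on $t$ and $\varepsilon$. The symbols $\delta$ and $b$ denote positive constants depending only on $t$, chosen anew in each argument. We write $u,v$ for two distinct memories and $u_k,v_k$ for their coordinates.

### C.1 Coordinate statistics

**Lemma 9 (coordinates behave like Gaussians).** *Let $\psi:\mathbb R^3\to[0,\infty)$ be continuous almost everywhere. Let $a<\mathbb E\psi(G,H,H')$ for independent standard normals $G,H,H'$. For independent uniform unit vectors $u,v,v'$,*

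$$\Pr\Big(\frac1d\sum_k\psi(\sqrt d\,u_k,\sqrt d\,v_k,\sqrt d\,v'_k)<a\Big)\le e^{-\Omega(d)}.$$

*Proof.* The bounded Lipschitz functions $\min\{M,\inf_y(\psi(y)+M\|x-y\|)\}$ lie below $\psi$ and increase to it almost everywhere. We may therefore assume that $\psi$ is bounded and Lipschitz.

Write $u=g/\|g\|$ with $g$ standard Gaussian, and likewise for $v,v'$. Then $\frac1d\sum_k|\sqrt d\,u_k-g_k|\le\big|1-\|g\|/\sqrt d\big|$. The claim follows from concentration of Gaussian norms and Hoeffding's inequality. □

We apply the lemma to finitely many functions of pairs or triples. For $K\le e^{cd}$ with $c$ small, a union bound makes all the resulting inequalities hold throughout the store.

### C.2 One support below the first threshold

Let $q>1/4$ and $\delta=(q-1/4)/2$. Apply Lemma 9 to $G(G-G\wedge H)\ge0$. With Eq. (2) and $\|u\|=1$, it gives $\langle u,u\wedge v\rangle\le q-\delta$.

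Every noiseless cue of $u$ lies in the convex set

$$\mathcal H(u)=\{x:\ x_k\text{ lies between }0\text{ and }u_k\text{ for all }k,\ \ \langle x,u\rangle\ge q\}.$$

For $x\in\mathcal H(u)$ and $y\in\mathcal H(v)$, each coordinate satisfies $|x_k|\le|u_k\wedge v_k|+|x_k-y_k|$. Multiply by $|u_k|$ and sum:

$$q\le\langle x,u\rangle\le q-\delta+\|x-y\|.$$

For $\varepsilon\le\delta/4$, the supports $\mathcal H(u_i)+B(0,\varepsilon)$ therefore have gap at least $\delta/2$. This proves Theorem 1(i).

### C.3 The upper bound between the thresholds

*Two memories.* Since $q>1-t_2$, Eq. (2) and Lemma 9 give a small $\delta\in(0,1)$ such that

$$\|P_Iu\|^2\ge1-q+\delta,\qquad I=\{k:v_k/u_k\le1-\delta\}.$$

Put $R=\|P_Iv\|/2\le1/2$. For every $x$,

$$\|P_I(x-v/2)\|^2=R^2+\sum_{k\in I}x_k(x_k-v_k).$$

The sum vanishes at every masked copy of $v$. A noiseless cue of $u$ keeps squared norm at least $\delta$ on $I$, so there the sum is at least $\delta^2$. The norm on the left is then at least $R+\delta^2/2$.

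For $\varepsilon\le\delta^2/8$, the affine map

$$\varphi_+(x)=\frac{P_I(x-v/2)}{R+\delta^2/8}$$

thus has norm at most $1$ on the cues of $v$ and at least $1+\delta^2/4$ on the cues of $u$. It is $(8/\delta^2)$-Lipschitz. Define $\varphi_-$ by exchanging the memories. Proposition 3 gives a system for this pair, of size $M=e^{O(\sqrt d)}$ and gap $\Omega(d^{-1/4})$. Fix one such system for every unordered pair.

*Each cue has few competitors.* Let $u$ be memory $i$ and $v$ memory $j$. Let $n_{ij}$ be the restriction of $u$ to the coordinates with $u_kv_k<0$. Assume $\varepsilon\le q/16$. Then $\langle n_{ij},y\rangle\le q/16$ for all $y\in Q_j$. Call $j$ a *competitor* of $x\in Q_i$ if $\langle n_{ij},x\rangle<q/8$.

The vectors $w_j=u-2n_{ij}$ have unit norm. If $v'$ is a third memory, with index $l$, Lemma 9 gives

$$\langle w_j,w_l\rangle=1-2\sum_ku_k^2\mathbf 1\{v_kv'_k<0\}\le q^2/8.$$

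If $j$ is a competitor of $P_Su+e$, then $\langle n_{ij},P_Su\rangle<q/4$, and so $\langle w_j,P_Su\rangle>q/2$. Summing over the $h$ competitors yields

$$hq/2\le\Big\|\sum_jw_j\Big\|\le\sqrt{h+h^2q^2/8}.$$

Hence $h\le8/q^2$.

*The whole store.* To form a support of memory $i$, choose a set $J$ of at most $8/q^2$ other memories. For each $j\in J$, choose one support of $i$ from the system for $\{i,j\}$. Intersect these supports with the halfspaces

$$\langle n_{ij},x\rangle\ge q/8\quad(j\notin J\cup\{i\}),\qquad\langle n_{ji},x\rangle\le q/16\quad(j\ne i).$$

There are at most $(1+KM)^{8/q^2}$ choices. They cover $Q_i$, because $J$ can be the set of competitors of a given cue.

Consider supports of $i$ and $j$. If either omits the other memory from its set $J$, the halfspaces put them at distance at least $q/16$. Otherwise the system for $\{i,j\}$ separates them. This proves both upper bounds in Theorem 1(ii).

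### C.4 The lower bounds between the thresholds

*Two random cues with one mean.* Since $q<1/4$, Eq. (2) and Lemma 9 give constants $b\ge1$ and $\delta>0$ with the following property. If $z$ is the restriction of $u\wedge v$ to the coordinates with $|u_k|,|v_k|\le b/\sqrt d$, then

$$\langle z,u\rangle\ge q+\delta,\qquad\langle z,v\rangle\ge q+\delta.$$

Keep coordinate $k$ of $u$ independently with probability $p_k=z_k/u_k$. The kept squared norm has mean $\langle z,u\rangle$ and variance at most $b^2/d$. For large $d$, the result is a noiseless cue of $u$ with probability at least $0.9$. The same holds for $v$, with probabilities $z_k/v_k$.

*Gaussian representation.* If $0<p_k<1$, split a standard normal at the point with upper probability $p_k$. Its two conditional means differ by some $\gamma_k\ge\sqrt{2/\pi}>1/2$. They equal $(1-p_k)\gamma_k$ and $-p_k\gamma_k$. Multiplying by $u_k/\gamma_k$ and adding $z_k$ turns them into $u_k$ and $0$. If $p_k\in\{0,1\}$, use multiplier zero and make no split.

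Let $\Sigma_+$ be the diagonal matrix of these multipliers, and define $\Sigma_-$ from $v$. On $\mathbb R^{2d}$, set

$$\pi(w^+,w^-)=z+\Sigma_+w^++\Sigma_-w^-.$$

This map is $(3b/\sqrt d)$-Lipschitz. Let $\mathcal P_\pm$ be the partition made by the splits of $w^\pm$. Then $\pi(X_+)$ and $\pi(X_-)$ have the laws of the two masked vectors.

Pull the supports of $u$ and $v$ back through $\pi$. Convexity and disjointness are preserved. Whenever $\pi(X_\pm)$ is a noiseless cue, the corresponding union contains $B(X_\pm,\varepsilon\sqrt d/(3b))$. A gap of $d^{-1/2}$ becomes a gap of at least $1/(3b)$.

Theorem 4 applies with $n=2d$ and $\beta=\min(\varepsilon,1)/(5b)$. This proves both lower bounds in Theorem 1(ii).

### C.5 Exponential size above the second threshold

*Lower bound.* Let $q<1-t_2$. By Eq. (2) and Lemma 9, there are $b,\delta>0$ such that the restriction $y$ of $v$ to

$$\{k:\ 0<v_k/u_k<1,\ |u_k|\le b/\sqrt d\}$$

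satisfies $\|y\|^2\ge q+\delta$. The whole ball $B(y,\varepsilon)$ therefore consists of cues of $v$.

Form $X$ by keeping coordinate $k$ of $u$ independently with probability $y_k/u_k$. Then $\mathbb EX=y$ and $\mathbb E\|X\|^2=\langle y,u\rangle\ge q+\delta$. As in Appendix C.4, $X$ is a cue of $u$ with probability at least $0.9$.

Each support of $u$ misses $B(y,\varepsilon)$. It therefore lies in a halfspace $\langle\theta,x-y\rangle\ge\varepsilon$ with $\|\theta\|=1$. By Hoeffding's inequality, it contains $X$ with probability at most $e^{-2\varepsilon^2d/b^2}$. Hence $N_0\ge0.9\,e^{2\varepsilon^2d/b^2}$.

*Upper bound.* For small $\delta\in(0,1)$, Lemma 9 shows that the coordinates with $|u_k-v_k|\ge\delta|u_k|$ carry at least $1-q/2$ of the squared norm of $u$. A noiseless cue of $u$ keeps at least $q/2$ on these coordinates. Its squared distance from every masked copy of $v$ is thus at least $\delta^2q/2$.

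For $\varepsilon<\delta\sqrt{q/8}$, the balls of radius $\varepsilon$ around the noiseless cues form a system of size at most $2^d$. This completes the proof of Theorem 1. □

## D RELATED WORK

**Associative memory and local regions.** Exponential capacity and basin sizes for continuous patterns are studied by Ramsauer et al. (2021) and Lucibello & Mézard (2024). Recognition by unions of balls goes back at least to Reilly et al. (1982), and worst-case feature deletion was studied by Globerson & Roweis (2006). The tolerance measure, the static rule and the disjointness certificate used here come from Anonymous (2027). That paper counts memories with one ball each, whereas Theorem 1 counts the convex supports one memory needs.

**Lower bounds for decision regions.** Khoury & Hadfield-Menell (2018) give an exponential bound on the linear regions needed to separate concentric spheres robustly. Appendix C.5 uses the same kind of cap argument, which requires one class to enter the other's hull. That condition fails in the middle range. Li et al. (2022) prove exponential network-size bounds for robust classification of worst-case data sets. Hajnal et al. (2022) and DiCicco et al. (2024) bound prototype counts for Boolean functions. Alon & Smorodinsky (2026) prove a Radon theorem for unions of convex sets, showing that some partition of a large point set is inseparable. In Theorem 4 the two sides are prescribed and the pieces are arbitrary convex sets.

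**Sources of the methods.** Random tournaments with no small dominating set are due to Erdős (1963). Competing certificates of the kind used in Proposition 3 appear in symmetric alternation (Canetti, 1996; Russell & Sundaram, 1998). Eliminating a fraction of the certificates in each round follows the pattern of Ehrenfeucht & Haussler (1989) and Cai (2007). Jukna et al. (1999) show that a quasipolynomial loss is unavoidable in the corresponding decision-tree problem. Appendix B carries this pattern to convex sets by combining multiplicative weights (Freund & Schapire, 1999) with a martingale of log-concave laws, in the spirit of stochastic localization (Eldan, 2013).
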